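# An Approximation Scheme with Resource Augmentation for Bandwidth and Storage Allocation under Real Time Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Requests for contiguous blocks of bandwidth or memory compete for one channel. Each request has a duration, a time window and a benefit, and the accepted requests must occupy disjoint rectangles in the time/bandwidth plane. Constant approximation algorithms for maximizing the benefit have been known since 2000.

We show that an almost optimal benefit can be obtained if the rectangles may be slightly shrunk. For every fixed $\epsilon>0$, a randomized polynomial time algorithm gives each accepted request at least a $1-\epsilon$ fraction of its bandwidth and of its duration. Its expected benefit is at least $1-\epsilon$ times the optimum for the full size requests. Release times, deadlines, contiguity and capacity are respected exactly. The result extends to any fixed number of channels.

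## 1 Introduction

The manager of a shared communication channel receives bookings in advance. A booking asks for a block of adjacent frequencies for a given duration, anywhere between a release time and a deadline, and pays a benefit if it is accepted. The manager must choose which bookings to accept, when to serve them and on which frequencies. The same question arises when processes with deadlines need contiguous areas of a bounded memory.

Leonardi, Marchetti-Spaccamela and Vitaletti [LMV00] met this problem in a satellite service for medical consulting and called it Rectangle Packing (RP). They gave a 12 approximation in pseudopolynomial time and an 18 approximation in polynomial time. Bar-Noy et al. [BNBYF+01] independently obtained a constant ratio. These algorithms leave open whether an efficient manager really has to give up a constant fraction of the benefit.

RP contains several problems that have been studied separately. If every request needs the whole channel, it is weighted throughput maximization on one machine, which has a $2+\epsilon$ approximation [BNGNS01, BD00, BNBYF+01]. Better ratios are known for unit benefits [AGTW26, CKK+26]. The work closest to ours is by Im, Li, Moseley and Torng [ILMT15]. On identical machines of speed $1+\epsilon$, they obtain a $1-\epsilon$ fraction of the optimal weighted throughput in quasi-polynomial time.

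If the windows have no slack, RP is the Storage Allocation Problem with uniform capacity. Mömke and Wiese [MW20] gave a $63/32+\epsilon$ approximation for it. With slightly larger capacity and unchanged durations, they obtain $3/2+\epsilon$ in polynomial time and $1+\epsilon$ in quasi-polynomial time. If instead all windows coincide, RP is the two-dimensional knapsack problem, which has an approximation scheme with resource augmentation [JS09].

A further related problem is unsplittable flow on a path with time windows, where contiguity is dropped and the capacity varies with time. Armbruster et al. [AGH+25] gave a quasi-polynomial $2+\epsilon$ approximation for it, with slightly larger capacities and unchanged durations.

**Results of the paper.** We give a randomized polynomial time approximation scheme for RP in the model where bandwidths and durations may be reduced by a factor $1-\epsilon$ (Theorem 3.5). This shrinking model was used for independent sets of rectangles in [ACW15]. Equivalently, the channel is slightly wider and slightly faster than that of the optimum. Benefits, bandwidths, durations and windows are arbitrary and given in binary.

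To our knowledge, no such guarantee was known for RP even in quasi-polynomial time. If the number of bandwidth slots is a constant, as in the application of [LMV00], only the durations need to be reduced (Corollary 3.6). The case of one slot already improves the running time of [ILMT15] on one machine. We do not improve the ratio for unshrunk rectangles, and the exponent of our running time grows rapidly with $1/\epsilon$.

As in [ILMT15], we run a dynamic program over a hierarchical partition of time. Each part must be told about the requests whose windows enter it from outside. There are logarithmically many relevant durations, so polynomial time allows only a constant number of bits for each. We meet this bound in three ways.

- A demand for space is passed down as a quantity for only $O(\log\log n)$ levels, and then as a vector of prices. Rounding errors in prices do not accumulate.
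- Requests that are much shorter than their windows are grouped into bundles that depend only on the instance. The dynamic program follows random colours of the bundles instead of their identities.
- Shrinking leaves spare space for every duration at every scale. This space absorbs the groups that are too small to follow.

We also use random shifting [Aro98], geometric grouping [KK82], colour coding [AYZ95] and price decomposition [DW60]. Colour coding, and the separation of time slots from the jobs that fill them, were applied to unweighted throughput in [AGTW26].

**Structure of the paper.** Section 2 defines the problem. Section 3 presents the algorithm and analyses it, using a structural lemma that is proved in Section 4. Section 5 treats multiple channels.

## 2 The RP problem

We are given a capacity $B$ and requests $\langle r_i,d_i,b_i,l_i,\omega_i\rangle$ with integer data. A *schedule* accepts some of the requests. It gives each accepted request $i$ a rectangle of length $l_i$ and height $b_i$ inside $[r_i,d_i)\times[0,B)$, and these rectangles are pairwise disjoint. We call $[r_i,d_i)$ the *window* of $i$. The benefit of a schedule is the sum of $\omega_i$ over the accepted requests, and $OPT$ is the largest benefit of a schedule.

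**Definition 2.1** *An $\epsilon$-schedule is defined like a schedule, except that the rectangle of request $i$ need only have length at least $(1-\epsilon)l_i$ and height at least $(1-\epsilon)b_i$. Coordinates may be rational.*

We use the following result on Dynamic Storage Allocation.

**Theorem 2.1 (Buchsbaum et al. [BKK+04])** *Consider rectangles with fixed time intervals and heights at most $h$, whose total height at any time is at most $\Lambda\ge h$. In polynomial time they can be placed disjointly in a strip of height $(1+O((h/\Lambda)^{1/7}))\Lambda$.*

We assume that every request has positive benefit and fits in the channel by itself. Let $T$ be the least power of 2 bounding all deadlines. Let $n$ be an upper bound on the number of requests that is at least $\log_2 T$ and larger than a suitable constant depending on $\epsilon$. We scale the largest benefit to 1, so $OPT\ge1$ and the total benefit is at most $n$.

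Throughout, $\epsilon$ is a sufficiently small power of $1/2$. The notation $O(\epsilon)$ hides absolute constants. All other constants and exponents may depend on $\epsilon$.

## 3 A dynamic programming based approximation scheme

The algorithm lays out empty *slots* and assigns requests to them fractionally, mostly through *reservations* of space that are honoured further down the hierarchy. It has three steps:

1. Round the instance;
2. Compute a random plan of slots and reservations;
3. Turn the plan into an $O(\epsilon)$-schedule.

### 3.1 Rounding the instance

**Lanes.** Choose $s$ uniformly in $\{1,\dots,1/\epsilon\}$, let $H=\epsilon^{-8s}$, and scale the bandwidth so that $B=H$. The *lanes* are the intervals $[a-1,a)$ for $a=1,\dots,H+1$. The last one is the *extra lane*.

A request is *thick* if $b_i\ge1/\epsilon$ and *thin* if $b_i\le\epsilon^7$. We discard the others; each request is discarded for at most one value of $s$. Put $h_i=\lfloor b_i\rfloor-1$ for thick requests and $h_i=0$ for thin ones.

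We use the parameters
$$G=H^2/\epsilon,\qquad \gamma=\epsilon/(2G),\qquad K=\gamma^{-2/\epsilon},\qquad L=\lceil\log_2 n\rceil,$$
$$D=\lceil\log_K L\rceil+2,\qquad E=2D,\qquad N=K^{D+11}.$$
Thus $G,\gamma,K$ are constants, $E=O(\log\log n)$, $N=O(\log n)$ and $LK^{-D}\le K^{-2}$. Since $n$ is large, $D\ge20$ and $L\ge4E$. We round the bandwidth of each thin request up to a multiple of $K^{-L}$.

**Cells.** Choose $s'$ uniformly in $\{0,\dots,1/\epsilon-1\}$ and let $\lambda_k=T\gamma^{-1-2s'}K^{1-k}$. Choose an integer $\Delta$ uniformly in $[0,\lambda_1)$. The root cell is $[-\Delta,\lambda_0-\Delta)$ and has level 0. Every cell is divided into $K$ equal children of the next level. We write $\ell(x)$ for the level of a cell $x$ and $|x|=\lambda_{\ell(x)}$ for its length.

A length *has level $k$* if it lies in $[\lambda_{k+1}/\gamma,\gamma\lambda_k]$. A given length of at most $T$ has no level for at most one value of $s'$. We keep request $i$ only if $l_i$ has a level $k_i$, the length $d_i-r_i$ has a level, and the window lies in a single cell of the latter level. This cell is the *home* $v_i$. Altogether a request is discarded with probability $O(\epsilon)$.

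The window of $i$ meets a *first* and a *last* child of $v_i$. It contains the *inner* children, those strictly between them, of which there are at least two.

Put $m_i=\lfloor l_i/\lambda_{k_i+1}\rfloor-G-3$. If $k_i>\ell(v_i)+L$, we call $i$ *tiny* and reset $k_i$ to $\ell(v_i)+L$, leaving $m_i$ unchanged. The *rounded length* of $i$ is $m_i\lambda_{k_i+1}\ge(1-\epsilon)l_i$. The *size* $s_i$ is the rounded length, multiplied by $b_i$ if $i$ is thin.

The *kind* of $i$ is $(m_i,h_i)$ and its *type* is $(m_i,h_i,k_i)$. There are at most $(H+1)\gamma K\le K/2$ kinds. Within a kind, shorter rounded lengths divide longer ones. A request is

- *tight* if $k_i=\ell(v_i)$,
- *shallow* if $\ell(v_i)<k_i<\ell(v_i)+2E$,
- *deep* otherwise. In particular, tiny requests are deep.

**Slots.** A slot of type $(m,h,k)$ has level $k$ and occupies $m$ consecutive children of a cell of level $k$. If $h\ge1$, it is thick and uses $h$ consecutive lanes, and its size is its length. If $h=0$, it is thin, lies in one lane and has a height that is a multiple of $K^{-L}$. Its size is then length times height.

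Slots are *compatible* if, at every time, each lane holds either a single thick slot or thin slots of total height at most $1+\epsilon$. A slot of level less than $\ell(x)$ that meets a cell $x$ covers it. Moreover,
$$\text{compatible slots inside a cell } x \text{ have total size at most } K|x|. \tag{1}$$

**Bundles.** A *family* consists of all non-tiny deep requests that agree in home, first child, last child, type and density class $\lfloor\log_{1+\epsilon}(\omega_i/s_i)\rfloor$.

Order a family by decreasing deadline. Let $R^+(i)$ be the total size of its requests up to and including $i$, and put $\alpha_i=\lfloor\log_{1+\epsilon}R^+(i)\rfloor$. Define $R^-(i)$ and $\beta_i$ in the same way from the order by increasing release time.

The *key* of $i$ is $(\alpha_i,\beta_i)$, except that an entry exceeding the other by more than $1/\epsilon^2$ is replaced by $\infty$. A *bundle* consists of the requests of a family that have the same key. Each tiny request is a bundle by itself. Every bundle receives an independent uniform *colour* in $\{1,\dots,N\}$.

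### 3.2 Plans

A cell is *active* if it contains a home or lies at most $L$ levels below a home. The number $Q$ of active cells is polynomial in $n$.

A *reservation* issued at a cell $x$ has a type $(m,h,k)$, an interval $I\subseteq x$ and an *amount*. The amount is at most $K|x|$ and is a multiple of the *unit* $K^{-5E}|x|$. There are two forms.

- A *shallow* reservation has $\ell(x)<k<\ell(x)+2E$, and $I$ is a union of cells of level $\ell(x)+2E$. It accepts shallow requests of its type with home $x$. It is *due* at the cells of level $k$ in $x$. It is *served* by slots of its type inside $I$.
- A *deep* reservation has $\ell(x)+E\le k\le\ell(x)+L$ and amount at least $K^{-D-4}|x|$, and $I$ is a child of $x$. It accepts deep requests of its kind with level at least $k$. It is *due* at the cells of level $\ell(x)+E$ in $I$. It is *served* by slots of its kind with level at most $k$.

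In both cases a request is accepted only if its window contains $I$.

The *state* of a cell $x$ records three things:

1. For each lane, whether a thick slot of smaller level covers $x$, and the total height of the thin slots of smaller level that do.
2. The reservations of proper ancestors that are due at $x$ or below, each with a *quota* to be provided inside $x$.
3. For $1\le t<E$, a *budget* in $[0,1]^N$ belonging to the ancestor at distance $t$. Its entries are indexed by colours and are multiples of $\epsilon2^{-t}$. At most $NK^{-t}$ of them are nonzero.

In addition, $x$ has its own budget, equal to 1 in every colour.

A *transition* at $x$ makes the following choices, which determine the states of the children.

- It creates slots of level $\ell(x)$ in $x$, compatible with each other and with the state. Each is marked *local* or *bulk*. There is at most one slot for each kind, position, choice of lanes and mark.
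- It issues at most $E^3$ reservations.
- It divides among the children the amount of each new reservation and the quota of each inherited one that is not due at $x$. The shares are multiples of the reservation's unit. A new deep reservation gives everything to its interval. Inactive children receive no quota.
- It passes parts of each budget to the children and *keeps* the rest.

The *profit* of a transition is the optimum of the following LP. Assign requests fractionally to the new reservations that accept them. Also assign tight requests with home $x$ fractionally to new local slots of their type inside their windows. Maximize the assigned benefit, subject to these constraints:

- The size assigned to a reservation is at most its amount.
- Each shallow reservation due at $x$ receives its quota from portions of new local slots that serve it.
- For each local slot, these portions and the tight requests assigned to it have total size at most that of the slot.
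- A tight or shallow request is assigned to an extent at most 1. A deep request is assigned to an extent at most the part of its home's budget that $x$ keeps in its colour. This part is zero if $x$ holds no such budget.

A transition is allowed only if this LP is feasible. A *plan* chooses a transition at every active cell, starting from the empty state at the root. Its profit is the sum of their profits. The budgets ensure that a plan assigns every request to a total extent at most 1.

**Definition 3.1** *A plan is* supplied *if its bulk slots can be divided fractionally so that the following holds. At every cell $y$ where a deep reservation is due, the reservation receives $1+\epsilon$ times its quota from slots inside $y$ that serve it.*

**Lemma 3.1** *Every cell has polynomially many states and transitions.*

**Proof:** The first part of a state has $K^{O(L)}=n^{O(1)}$ possible values. The second part lists at most $2E^4$ reservations, each described with its quota by $O(\log\log n)$ bits. The number of budgets at distance $t$ is at most $(eK^t2^t/\epsilon)^{NK^{-t}}$. The third part therefore takes $\sum_t NK^{-t}O(t)=O(\log n)$ bits.

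A transition is described by the $K$ states of the children, at most $E^3$ new reservations, and a constant number of slots with $O(K^L)$ possible heights each. ■

The next lemma is proved in Section 4.

**Lemma 3.2** *In expectation over the choices of Section 3.1, the best supplied plan has profit at least $(1-O(\epsilon))OPT$.*

### 3.3 The algorithm for computing a random plan

A deep reservation disappears from the state after $E$ levels, although the slots that serve it may be created much further down. We obtain these slots by offering prices for them.

Let $\eta=\epsilon/Q$ and $p=\eta K^{-L-1}/4$. A *price vector* at $x$ has an entry for each type $(m,h,k)$ with $\ell(x)\le k\le\ell(x)+L$. The entry is either 0 or a power of $1+\epsilon$ in $[p/\lambda_k,\,n/|x|]$. Within each kind the entries are non-increasing in $k$.

Let $\Pi_x$ be the set of these vectors. For each kind we have a monotone sequence of $L+1$ entries drawn from $O(\log n)$ values, so $|\Pi_x|=n^{O(1)}$. A vector of $\Pi_x$ becomes a price vector at a child by dropping its first level and appending a level of zeros.

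For every active cell $x$, state $\sigma$ and vector $\pi\in\Pi_x$, we construct a randomized procedure $P(x,\sigma,\pi)$. It chooses transitions at $x$ and below, hands whole bulk slots to deep reservations, and may pay penalties. With it we store

- a lower bound $V$ on its expected profit minus penalties, and
- a vector $S\ge0$, indexed like $\pi$, of lower bounds on the expected size of the bulk slots that it leaves unused.

Inactive cells have $V=0$ and $S=0$. States that cannot be continued to all active descendants are omitted. We work bottom up, as follows.

1. For each $\rho\in\Pi_x$, consider every transition from $\sigma$, followed by the procedures of the children with price vector $\rho$. Let $V_\rho$ be its profit plus the children's values $V$. Let $S_\rho$ be the size vector of its bulk slots plus the children's vectors $S$. Keep the transition that maximizes $V_\rho+\rho\cdot S_\rho$.

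2. Let $j$ range over the deep reservations due at $x$, with quotas $q_j$. Solve the following LP in nonnegative variables $\mu_\rho,f_{\tau j},z_j,S_\tau$, where $f_{\tau j}$ exists only if type $\tau$ serves $j$:
$$\max\ \sum_\rho\mu_\rho V_\rho-\frac n{|x|}\sum_jz_j+\pi\cdot S$$
$$S_\tau+\sum_jf_{\tau j}=\sum_\rho\mu_\rho S_{\rho,\tau}\quad\forall\tau,\qquad z_j+\sum_\tau f_{\tau j}=q_j\quad\forall j,\qquad\sum_\rho\mu_\rho=1.$$

3. Store $S$ and $V=\sum_\rho\mu_\rho V_\rho-\frac n{|x|}\sum_jz_j$. Round them down to a fixed polynomial number of bits, so that $V+\pi\cdot S$ decreases by at most $\eta/2$.

The procedure $P(x,\sigma,\pi)$ pays a penalty of $nz_j/|x|$ for each *deficit* $z_j$. It draws $\rho$ with probability $\mu_\rho$, applies the transition kept for $\rho$, and runs the children's procedures independently. It then hands each unused bulk slot of type $\tau$ inside $x$ to reservation $j$ with probability $f_{\tau j}/\sum_\rho\mu_\rho S_{\rho,\tau}$, taken as 0 if the denominator is 0.

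By induction the stored values are valid lower bounds, and $j$ receives slots of expected size at least $q_j-z_j$. By Lemma 3.1 the whole computation takes polynomial time. Let $V_0$ be the value stored for the root with the empty state and $\pi=0$.

**Lemma 3.3** *The profit of every supplied plan is at most $V_0+\epsilon$.*

**Proof:** Fix a supplied plan and a division of its bulk slots as in Definition 3.1. Let $V^*_x$ be its profit in the subtree of $x$, and let $Q_x$ be the number of active cells there. Let $S^*_x$ be the size vector of the bulk slots inside $x$, less the portions given to reservations due at $x$ or below.

We prove by induction that, for the plan's state at $x$ and every $\pi\in\Pi_x$, the stored values satisfy
$$V+\pi\cdot S\ \ge\ V_x^*+\pi\cdot S^*_x-\eta Q_x. \tag{2}$$

Let $S^\circ_x$ be $S^*_x$ plus the portions given to the reservations due at $x$. The plan's transition is a candidate in Step 1. The induction hypothesis therefore gives, for all $\rho\in\Pi_x$,
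$$V_\rho+\rho\cdot S_\rho\ \ge\ V^*_x+\rho\cdot S^\circ_x-\eta(Q_x-1). \tag{3}$$

The LP of Step 2 is feasible and bounded. By duality its optimum equals
$$\max_\rho\,(V_\rho+\pi'\cdot S_\rho)-\sum_jy_jq_j$$
for some $\pi'\ge\pi$ and some $y_j\le n/|x|$, where $y_j\le\pi'_\tau$ whenever $\tau$ serves $j$.

Let $k(j)$ be the level of the type of $j$. Let $\hat y_j$ be the largest power of $1+\epsilon$ in $[p/\lambda_{k(j)},y_j]$, or 0 if there is none. Then $y_j\le(1+\epsilon)\hat y_j+2pK^L/|x|$.

Define $\rho_\tau$ as the maximum of $\pi_\tau$ and of all $\hat y_j$ such that $\tau$ serves $j$. If a type serves $j$, so does every type of the same kind and smaller level. Hence $\rho\in\Pi_x$. We also have $\rho\le\pi'$, and, since the plan is supplied,
$$\rho\cdot S^\circ_x\ \ge\ \pi\cdot S^*_x+\sum_j(1+\epsilon)\hat y_jq_j.$$

Applying (3) to this $\rho$, the optimum of the LP is at least
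$$V^*_x+\pi\cdot S_x^*-\eta(Q_x-1)-\frac{2pK^L}{|x|}\sum_jq_j .$$
By (1) we have $\sum_jq_j\le K|x|$, so the last term is at most $\eta/2$. Step 3 loses at most another $\eta/2$. This proves (2), and the lemma is the case of the root. ■

### 3.4 Obtaining a feasible solution

**Lemma 3.4** *An $O(\epsilon)$-schedule of expected benefit at least $(1-O(\epsilon))V_0$ can be found in polynomial time.*

**Proof:** Run the procedure of the root. This yields a plan, hence compatible slots and a fractional assignment of the requests. A deep reservation of amount $a$ *fails* if the slots handed to it have total size less than $(1-2\epsilon)a$.

Consider a deep reservation issued at $x$. Condition on the vectors $\rho$ drawn at all levels less than $\ell(x)+E$. They determine the reservation, the requests assigned to it, and its deficits.

If the deficits sum to at least $\epsilon a$, their penalties sum to at least $\epsilon anK^E/|x|\ge n$. This covers the benefit assigned to the reservation.

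Otherwise the size handed to it has mean at least $(1-\epsilon)a$. This size is a sum of independent contributions of the due cells, each at most $K^{1-E}|x|\le K^{5-D}a$ by (1). By Chebyshev's inequality the reservation fails with probability at most $2K^{5-D}/\epsilon^2\le\epsilon$.

We cancel all assignments to failed reservations. By the two cases above, the remaining assignment has expected benefit at least $(1-\epsilon)V_0$. We round it in three parts.

*Thick requests that are tight or shallow.* Every shallow reservation receives its whole amount from local slots inside its interval. We therefore have a fractional matching of these requests to local slots of their own type inside their windows. A maximum weight bipartite matching has at least the same benefit.

*Thick deep requests.* Each request independently picks at most one reservation, with probabilities $1-3\epsilon$ times its fractions. If the requests picking a reservation of amount $a$ have total size more than $(1-2\epsilon)a$, we reject them all.

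Each of these requests has size at most $K^{4-D}a$. By Chebyshev's inequality, given its own pick, a request is rejected with probability at most $4K^{4-D}/\epsilon^2\le\epsilon$. We put the other requests into the slots of their reservation by non-increasing length. The free length of every slot is always a multiple of the current length, so all of them fit.

*Thin requests.* Scale the fractions by $1-2\epsilon$. Spread the assignment of each reservation proportionally over the slots, or portions of slots, that it received. No slot is then assigned more than its size.

Each request independently picks at most one slot according to these fractions. It divides the slot into intervals of its own rounded length and picks one uniformly. The expected load of each lane at each time is at most $1+\epsilon$.

Reject a request if the load picked in its lane at its starting time exceeds $1+2\epsilon$. All heights are at most $2\epsilon^7$, so by Chebyshev's inequality this has conditional probability at most $\epsilon$. The maximum remaining load is attained at a starting time and is thus at most $1+2\epsilon$. By Theorem 2.1, the thin requests of each lane can be packed within height $1+O(\epsilon)$.

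Thick and thin slots never use a lane at the same time. We widen every lane to $1+O(\epsilon)$ and then scale the $H+1$ lanes down to total height $H$. Each accepted request lies in its window, with length at least $(1-\epsilon)l_i$ and height at least $(1-O(\epsilon))b_i$. ■

We can now state the main result.

**Theorem 3.5** *For every fixed $\epsilon>0$ there is a randomized polynomial time algorithm that, on any instance of RP, returns an $\epsilon$-schedule of expected benefit at least $(1-\epsilon)OPT$.*

**Proof:** Since $OPT\ge1$, Lemmas 3.2 and 3.3 show that the expectation of $V_0$ is at least $(1-O(\epsilon))OPT$. Apply Lemma 3.4 and rescale $\epsilon$. ■

**Corollary 3.6** *If the integer $B$ is also fixed, the algorithm can give every accepted request its full bandwidth $b_i$, so that only durations are reduced.*

**Proof:** Use a parameter $\epsilon<1/(B+1)$. Stretch the bandwidth axis by $1/(1-\epsilon)$ and trim each rectangle to height $b_i$. The total height is less than $B+1$. Now lower the rectangles as far as possible, from the bottom up. Their bandwidth coordinates become integers, so the total height is at most $B$. ■

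## 4 Existence of a good plan

In this section we prove Lemma 3.2 by transforming an optimal schedule into a supplied plan. The algorithm performs none of these steps.

### 4.1 Creating spare slots

Fix an optimal schedule. Delete the requests discarded in Section 3.1. Also delete every non-tiny request $i$ whose time interval is not inside one cell of level $k_i$. Each request is deleted with probability $O(\epsilon)$.

Give a remaining thick request $h_i$ consecutive lanes inside its rectangle. Give a thin request the lane containing its lower edge.

The time interval of a non-tiny request contains $m_i+G+2$ consecutive cells of level $k_i+1$. Omitting the first and the last of them gives its *core*, which has level $k_i$ and lies in the lanes of the request. The last $m_i$ cells of the core form its *original slot*, of height $b_i$ if $i$ is thin. The original slots are compatible, because the rectangles are disjoint and the thin load of a lane is at most $1+\epsilon^7+nK^{-L}$.

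A lane is *open* at a cell $x$ if no core of level less than $\ell(x)$ meets $x$ in that lane. Cores remain in place when requests are deleted later. Let $A_i$ be the set of lanes of $i$ if it is thick, and let it consist of the extra lane if $i$ is thin.

**Claim 4.1** *Every remaining deep request $i$ has an inner child $c_i$ at which all lanes of $A_i$ are open.*

**Proof:** The extra lane is always open, so let $i$ be thick. Its time interval meets a child of $v_i$ that is equal or adjacent to an inner child $c_i$.

Suppose that a core of level at most $\ell(v_i)$ meets $c_i$ in a lane of $A_i$. Then it covers $c_i$. The rectangle of its request extends at least $|c_i|$ beyond the core on both sides, and so overlaps the rectangle of $i$. This is a contradiction. ■

We now clear two sorts of cells.

**Gaps.** Choose $\xi$ uniformly in $\{0,\dots,G-1\}$. Consider a cell $x$ and a lane that is open at $x$ and contains a core of level $\ell(x)$ in $x$. Take the first child of $x$ covered by such a core in this lane. The child $\xi$ places to its right is a *gap*. Delete every request whose original slot lies inside a gap.

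**Zones.** Process the cells top down. Every cell $y$ that is not contained in an earlier zone chooses a *zone* $Z_y$ among its $K^D$ descendants of level $\ell(y)+D$.

Call such a descendant *light* if it contains at most a $2K^{-D}$ fraction of the release times in $y$, counted with multiplicity. At least half of them are light. The earlier zones inside $y$ have distinct levels, so they cover at most a $1/(K-1)$ fraction of $y$. We choose $Z_y$ uniformly among the light descendants outside earlier zones, of which there are at least $K^D/4$. All zones are then pairwise disjoint.

Delete request $i$ if its window meets a zone $Z_y$ with $\ell(y)\le\ell(v_i)$, or if its original slot meets a zone $Z_y$ with $\ell(y)\le k_i$.

**Claim 4.2** *Gaps and zones delete a given request with probability at most $2\epsilon$.*

**Proof:** Follow the cells containing the slot of $i$ down from the root. One of them can be a gap only if some lane is open at its parent but not at the cell itself. This happens at most $H$ times. Each time the cell is a gap with probability at most $H/G$. The total is at most $H^2/G=\epsilon$.

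Next let $y$ be an ancestor of $v_i$ with $\ell(y)\le\ell(v_i)-D$. The window lies in one descendant of $y$ of level $\ell(y)+D$. This descendant is chosen with probability at most $4K^{-D}$, and only if it is light. In that case the number of release times drops by a factor at least $2^D$ over these $D$ levels, and it stays positive. This can happen at most $L/D$ times for each residue of $\ell(y)$ modulo $D$. These levels therefore contribute at most $4LK^{-D}$.

At most $2L$ other levels matter. At each of them the zone meets the relevant interval $J$, the window or the slot, with probability at most $4|J|/|y|+8K^{-D}$. The ratios $|J|/|y|$ form two geometric series, each with sum at most $2\gamma$. The total for zones is at most $16\gamma+20LK^{-D}\le\epsilon$. ■

The requests that are still present *survive*. We remove the original slots of all the others.

A thick kind $(m,h)$ *fits* at $y$ if some $h$ consecutive lanes among the first $H$ are not used in $y$ by any original slot of level less than $\ell(y)$. A thin kind always fits, with height 1 in the extra lane. No original slot of level at least $\ell(y)$ meets $Z_y$, so these lanes are empty in $Z_y$.

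For each zone $Z_y$ and each kind that fits at $y$, set aside two children of $Z_y$ for that kind alone.

- In the first, create one *spare slot* of that kind, of level $\ell(y)+D+1$.
- In the second, create one slot of that kind in each descendant of level $\ell(y)+E-1$. These are the *starter slots* of $y$.

The spare slot has size at least $K^{-D-2}|y|$, and so do the starter slots together. All slots remain compatible.

**Claim 4.3** *Let $i$ be a surviving deep request that is not tiny. The spare slots of its type inside $c_i$ have total size at least $K^{-D-4}|v_i|/2$.*

**Proof:** Let $k=k_i-D-1$. Call a cell of level $k$ in $c_i$ *free* if no original slot of smaller level meets it in a lane of $A_i$.

Consider the maximal cells $x\subseteq c_i$ of level less than $k$ that contain a core of level $\ell(x)$ in a lane of $A_i$. By Claim 4.1, the cells of level $k$ outside them are free, and all lanes of $A_i$ are open at each such $x$.

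In such a cell $x$, take the lane of $A_i$ in which a core of level $\ell(x)$ begins first, and take its gap. Every slot begins $G$ children after its core does. Hence no slot of level at most $\ell(x)$ meets the gap in a lane of $A_i$. The slots inside the gap were deleted, so its cells of level $k$ are free. It follows that free cells cover at least a $1/K$ fraction of $c_i$.

Since $i$ survives, no zone of a proper ancestor of $c_i$ meets $c_i$. The other zones that contain cells of level $k$ cover at most an $LK^{-D}\le1/(2K)$ fraction of $c_i$. Every free cell $y$ outside them has a zone, and that zone holds a spare slot of the type of $i$. The total size is at least $K^{-D-2}|c_i|/(2K)$. ■

### 4.2 Reassigning the deep requests

For a home $v$ put $u=K^{-D-7}|v|$. A family with home $v$ is *small* if its surviving requests have total size less than $u$, and *big* otherwise.

**Lemma 4.1** *At a loss of a $2\epsilon$ fraction of their benefit, the surviving requests of small families can be assigned fractionally to slots of their type. Each uses only slots in one of its inner children, of the form $c_i$ for a surviving request $i$ of the same type. Only spare slots and original slots of small families are used.*

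**Proof:** Keep a pool that initially contains the spare slots, and process the homes bottom up. At home $v$, group the small families that have surviving requests by type, first child and last child.

In each group take families by decreasing density class, until their surviving size reaches $u/\epsilon^2$ or none is left. Drop the rest. Suppose that some family is dropped, and let $\delta$ be the lower end of the last density class taken. The benefit taken is at least $\delta u/\epsilon^2$. The benefit dropped is at most $\delta u\sum_{t\ge0}(1+\epsilon)^{-t}\le2\delta u/\epsilon$.

Pick a surviving request $i$ of the group, and assign the requests taken to portions of pool slots in $c_i$. After serving all groups of $v$, add their original slots to the pool.

For every type, processing $v$ does not decrease the size of the pool inside $v$, and does not change the pool elsewhere. So when we reach a home $v$, each of its children holds at least as much of each type as it did initially. The at most $K^2$ groups of one type need at most $K^2\cdot2u/\epsilon^2\le K^{-D-4}|v|/2$ in total. By Claim 4.3 this much is available. ■

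The *common window* of a bundle is the intersection of the windows of its requests.

**Lemma 4.2** *Consider a big family with home $v$, whose surviving requests have total size $U$. Its bundles can be assigned fractionally to its original slots, inside their common windows, so that the assigned size is at least $(1-8\epsilon)U$. Every bundle that is used is assigned a size of at least $K^{-D-9}|v|$.*

**Proof:** Bundles may contain requests that the optimal schedule rejected, and we are free to use them. Every request of the family has size at most $K^{-2E}|v|\le\epsilon U$.

Let $a_0=\lfloor\log_{1+\epsilon}(\epsilon U)\rfloor$ and $a_1=\lfloor\log_{1+\epsilon}U\rfloor$, so that $a_1-a_0\le1/\epsilon^2$. The value $\min(\alpha_i,\beta_i)$ is constant on a bundle. Call the bundle *useful* if this value lies in $[a_0,a_1]$. There are at most $(1/\epsilon^2+1)(2/\epsilon^2+3)\le K$ useful bundles.

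Let $X$ be a set of original slots of the family, of total size $s(X)$. We show that the useful bundles whose common window contains a slot of $X$ have total size at least $s(X)-7\epsilon U$.

Let $J^+$ be the set of requests of the family whose window contains a slot of $X$ outside the first child. Let $J^-$ be the set of those whose window contains a slot of $X$ in the first child. Then $J^+$ is a prefix of the deadline order and $J^-$ is a prefix of the release order. Their union contains the owners of the slots in $X$, so its size is at least $s(X)$. We trim the two sets in three steps.

1. Restrict $J^+$ to requests with $R^+(i)\le U$, and $J^-$ to requests with $R^-(i)\le U$. A set that changes still has size at least $(1-\epsilon)U$. Since $s(X)\le U$, the union has size at least $s(X)-\epsilon U$.
2. Remove from $J^+$ its requests with the largest value of $\alpha_i$, and from $J^-$ its requests with the largest value of $\beta_i$. Each removal costs at most $2\epsilon U$.
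3. Remove all requests with $\min(\alpha_i,\beta_i)<a_0$. This costs at most $2\epsilon U$.

Let $i$ remain in $J^+$. Then $a_0\le\alpha_i\le a_1$ and $\beta_i\ge a_0$. Its bundle is therefore useful, and $\alpha_i$ appears in its key. By Step 2, all requests with this value of $\alpha$ belong to the original set $J^+$. They all contain the slot of $X$ that ends first among those outside the first child. The argument for $J^-$ is symmetric, and the bound follows.

By the max-flow min-cut theorem, a size of at least $(1-7\epsilon)U$ can be assigned from useful bundles. Dropping the bundles that are assigned less than $\epsilon U/K$ costs at most $\epsilon U$ more. Finally, $\epsilon U/K\ge K^{-D-9}|v|$. ■

We give all requests of a bundle the same fractions. Densities within a family differ by a factor at most $1+\epsilon$, so each big family retains a $1-O(\epsilon)$ fraction of its benefit.

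We now define the budgets. Each part of the assignment of a deep request will be *charged* to a pair $(x,c)$, where $c$ is a child of $x$ inside the request's window and contains the slots used.

**Lemma 4.3** *At an expected loss of an $O(\epsilon)$ fraction of the benefit, we can choose the charges and budgets of the form allowed in a state so that the following holds. Every deep request is charged only at cells fewer than $E$ levels below its home. The fraction charged at $x$ is at most the part of its home's budget that $x$ keeps in its colour.*

**Proof:** Charge a request of a small family to its home and the child used in Lemma 4.1. Charge a surviving tiny request $i$ to $(v_i,c_i)$; it has no slot yet.

Consider a bundle used in Lemma 4.2, with home $v$. Its *border cells* are the cells contained in $v$ that meet its common window without lying inside it. They form at most two paths down from $v$, which share only $v$.

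Let $M(x)$ be the share of the bundle's assigned size that lies inside $x$. On each path, cancel the assignment inside the first border cell with $M(x)<\epsilon$. This loses a share of at most $2\epsilon$. Call the border cells with $M(x)\ge\epsilon$ *live*.

Before cancellation, a live cell holds a size of at least $K^{-D-10}|v|$ from the bundle. By (1), a cell $t$ levels below $v$ is thus live for at most $K^{D+11-t}=NK^{-t}$ bundles with home $v$. In particular $t\le D+11<E$. Every remaining part of the assignment lies in a child $c$ of a live cell $x$, with $c$ inside the common window. We charge it to $(x,c)$.

By (1) and Lemma 4.2, at most $K^{D+10}\le\epsilon N$ bundles of big families with home $v$ are used. Cancel any deep request with home $v$ that has the colour of such a bundle other than its own. Nothing so far depended on the colours, so this has probability at most $\epsilon$. The used bundles that remain have distinct colours.

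For each of them, scale its assignment by $1-2\epsilon$. At a live cell $x$ at distance $t\ge1$ from $v$, set the budget in its colour to the multiple of $\epsilon2^{-t}$ in
$$\big[(1-2\epsilon)M(x)+\epsilon2^{-t},\ (1-2\epsilon)M(x)+\epsilon2^{1-t}\big).$$
All other entries of the budgets below $v$ are zero.

The excess of the budget over $(1-2\epsilon)M(x)$ decreases along each path. At $v$ it equals $2\epsilon$, which covers the excess of both live children. Hence a live cell $x$ keeps at least $(1-2\epsilon)(M(x)-\sum_{x'}M(x'))$, where $x'$ ranges over its live children. This covers the fraction charged at $x$. All other colours are kept entirely at $v$, which covers the small families and the tiny requests. ■

### 4.3 Forming the reservations

It remains to describe the assignment by few reservations. We use a form of geometric grouping.

**Lemma 4.4** *Consider candidate reservations $1,2,\dots$ at a cell $x$, together with portions of slots in $x$ and fractions of requests. Each portion has a* rank *and serves all candidates from its rank on. Each fraction has a* limit *and is accepted by all candidates up to its limit.*

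*Let $C(t)$ be the size of the portions of rank at most $t$. Suppose that the fractions with limit at most $t$ have size at most $C(t)$. Suppose also that every positive $C(t)$ is at least $f\ge K^{-2E}|x|$.*

*Then we can select $O(E)$ candidates and give them disjoint sets of portions, each of size at least $\epsilon f$, so that all fractions fit after division by $1+\epsilon$.*

**Proof:** Select the first $t$ with $C(t)>0$. After selecting $t$, select the first $t'$ with $C(t')\ge(1+\epsilon)C(t)$. By (1), $O(E)$ candidates are selected.

A selected candidate $t$ receives all portions of rank at most $t$ that have not been given out before. Their size is at least $\epsilon f$. For every $t$, the selected candidates up to $t$ receive at least $C(t)/(1+\epsilon)$ in total. The fractions can therefore be assigned greedily by increasing limit. ■

**Deep requests.** Fix a kind and a pair $(x,c)$ to which requests of this kind are charged. The cell $c$ either equals some $c_i$ for a surviving request of this kind, or contains an original slot of this kind. In both cases $c$ is not contained in a zone and the kind fits at $c$. So $c$ has starter slots of this kind, of level $\ell(x)+E$ and total size at least $f=K^{-D-3}|x|$.

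The candidates are the deep reservations of this kind with interval $c$, ordered by level. The portions are the starter slots and the portions used by the charged requests. All of them have level at least $\ell(x)+E$. Ranks and limits are the levels of the slots and of the requests.

Every non-tiny fraction brings a portion of its own size and level. The tiny requests have total size at most $nK^{-L}|x|\le f$, so the starter slots cover them. Lemma 4.4 therefore applies.

**Shallow requests.** For each home $v$ and each pair of a first and a last child, choose an inner child $c^*$ containing at most half of the release times in $v$. A *class* consists of the surviving shallow requests that agree in home, first child, last child and type, and whose slots lie on the same side of the left end of $c^*$. A home has at most $2EK^3$ classes.

For a class on the right, the candidates are intervals that start at the left end of $c^*$. They end at the right end of $c^*$ or at a later right end of a slot of the class, and they are ordered by inclusion. A class on the left uses the symmetric intervals, which end at the right end of $c^*$. The rank of a slot is the first candidate containing it. The limit of a request is the rank of its original slot, and all candidates up to this limit lie in its window.

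If the class is thick, a single slot already has size at least $K^{-2E}|v|$. If it is thin and has level $k$, add a slot of its type and of height $K^{-E}$ in the extra lane of every cell of level $k$ in $c^*$. These slots have rank 1 and total size at least $K^{-E-2}|v|$. In both cases Lemma 4.4 applies with $f=K^{-2E}|v|$.

A point in time lies in a child $c^*$ of at most $L+1$ homes, because the number of release times halves each time. The added slots thus have total height at most $2(L+1)EK^{3-E}\le\epsilon$ at any time. The other slots in the extra lane have height 1 and are disjoint, so all slots remain compatible.

**Proof of Lemma 3.2:** We have selected $O(E^2)\le E^3$ reservations at each cell $x$. Consider one of them, holding portions of total size $a'\ge\epsilon K^{-2E}|x|$.

At each due cell, take the size of its portions inside that cell, divide by $1+\epsilon$, and round down to a multiple of the unit. This is its quota there. The quotas at higher cells and the amount are the corresponding sums. There are at most $K^{2E}$ due cells, so the amount is at least
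$$a'/(1+\epsilon)-K^{-3E}|x|\ \ge\ (1-2\epsilon)a'.$$
For a deep reservation this is at least $K^{-D-4}|x|$, as required. We scale the assigned fractions by $1-2\epsilon$.

Surviving tight requests keep their original slots. Remove all unused slots; the others are created at active cells. Mark a slot bulk if a deep reservation uses it, and local otherwise. No slot is used in both ways. Merge thin slots that agree in type, position, lane and mark.

Together with the budgets of Lemma 4.3, this gives a supplied plan. Our fractional assignment is feasible for the LPs of its transitions. We made a fixed number of modifications, each losing an $O(\epsilon)$ fraction of the benefit in expectation. The lemma follows. ■

## 5 The multiple channel case

Suppose now that there are $M$ channels with capacities $B_1\ge\dots\ge B_M$, and that an accepted request must be placed within one channel. Schedules, $\epsilon$-schedules and $OPT$ are defined accordingly.

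**Theorem 5.1** *For every fixed $M$ and $\epsilon>0$ there is a randomized polynomial time algorithm for RP on $M$ channels that returns an $\epsilon$-schedule of expected benefit at least $(1-\epsilon)OPT$.*

**Proof:** Remove the channels of capacity less than $\epsilon B_1/M$ and add their capacity to channel 1. This does not decrease $OPT$. It is undone at the end by reducing bandwidths by a factor at most $1+\epsilon$.

Choose $s$ as in Section 3.1, and choose a common lane height so that channel 1 has $M\epsilon^{-8s}$ lanes. Every remaining channel then has at least $1/\epsilon$ lanes. Rounding its capacity up to whole lanes costs another factor $1+\epsilon$ in bandwidth. Attach the extra lane to channel 1. In the definition of the constants, let $H$ be the least power of 2 bounding the number of the other lanes.

We require a thick slot to use consecutive lanes of one channel, both in transitions and when deciding whether a kind fits. The lanes $A_i$ of a request lie in one channel, so Section 4 holds unchanged. Section 3 also holds unchanged, with the final scaling done separately in each channel. ■
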